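\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{Narrow Graph Transformers Solve Electric Flow\\ in Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known Transformer constructions for electric flow either use a number of layers polynomial in the condition number $\kappa$, or store dense $n\times n$ matrices. We show that softmax attention removes this tradeoff. On every weighted graph, a Transformer of polylogarithmic width reaches inverse-polylogarithmic error in $O(\log (n\kappa))$ layers, and repeating its solve phase reaches any accuracy. It implements a new Laplacian solver, which squares the random walk repeatedly and needs no sparsification between squarings. We also prove two unconditional lower bounds. With linear attention, a narrow Transformer needs $\Omega(\sqrt\kappa)$ layers. With any form of attention, a narrow Transformer that keeps $s$ bits per vertex and reads the graph by message passing needs $\Omega(\log(1/\eps)/\log s)$ layers for error $\eps$. Thus a logarithmic dependence on the condition number does not require large memory, while in the message-passing setting a doubly logarithmic dependence on the accuracy does.
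\end{abstract}

\section{Introduction}

Graph Transformers are meant to move information across a graph faster than message passing can. Electric flow is a natural test of this ability. Its solution depends on the whole graph, and it underlies positional encodings such as the effective resistance.

Cheng, Carin and Sra \cite{CCS} gave two linear Transformers for this problem. The first runs gradient descent. Besides the sparse incidence matrix it stores a few numbers per vertex, but it needs $O(\kappa\log(1/\eps))$ layers, where $\kappa$ is the condition number of the Laplacian. On a path, $\kappa$ is of order $n^2$. The second squares a matrix in every layer. It needs only $O(\log\kappa+\log\log(1/\eps))$ layers, but it stores $3n$ numbers per vertex. They attribute this cost to the storage of matrix powers and regard it as fundamental \cite[Section 3.4]{CCS}.

If that were the whole story, the exponential advantage of attention would be unavailable whenever the width is much smaller than the graph. This paper asks what a \emph{narrow} Transformer can do. The answer is different for the two parameters $\kappa$ and $\eps$, and it depends on the softmax.

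\subsection{Summary of Contributions}

\begin{enumerate}[leftmargin=*]
\item Theorem~\ref{t:main} constructs a softmax Transformer of \textbf{polylogarithmic width that solves electric flow to constant error in $O(\log\kappa)$ layers}. Up to a constant, this is the depth of the dense construction. For polynomial $\kappa$ it is optimal under the one-versus-two-cycles conjecture.
\begin{enumerate}
\item The underlying algorithm, \emph{series squaring}, extends each resistor by one random adjacent resistor and halves the total resistance. Lemma~\ref{l:chain} shows that this step can be iterated as it stands.
\item Corollary~\ref{c:pe} gives resistive embeddings and heat kernels in logarithmic depth.
\item Corollary~\ref{c:mpc} gives an $O(\log n)$-round massively parallel Laplacian solver with nearly linear total memory.
\end{enumerate}
\item Theorem~\ref{t:vertex} removes the edge tokens at the price of $O(\log n)$ message-passing layers. The memory is then \textbf{polylogarithmic per vertex, even on dense graphs}.
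\item Theorem~\ref{t:linear} shows that \textbf{narrow linear attention needs $\Omega(\sqrt\kappa)$ layers}, even with message passing and arbitrary MLPs.
\item Theorem~\ref{t:accuracy} shows that, without edge tokens, \textbf{no attention mechanism attains the $\log\log(1/\eps)$ rate at small width}.
\end{enumerate}
Table~\ref{tab} collects the bounds. All results concern what the architecture can represent. We make no claim about training.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
Result & Attention & Numbers per token & Layers for error $\eps$\\
\hline
\cite[Lemma 1]{CCS} & linear & $O(1)$, plus sparse incidence matrix & $O(\kappa\log(1/\eps))$\\
\cite[Lemma 4]{CCS} & linear & $3n$ & $O(\log\kappa+\log\log(1/\eps))$\\
\hline
Theorem \ref{t:main}, $\delta=\eps$ & softmax & $\poly(\log(n\kappa),1/\eps)$ & $O(\log\kappa+\log\log(1/\eps))$\\
Theorem \ref{t:main}, $\delta=1/2$ & softmax & $\poly\log(n\kappa)$ & $O(\log\kappa\cdot\log(1/\eps))$\\
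Theorem \ref{t:vertex} & softmax & as above, vertex tokens only & as above, plus $O(\log n)$\\
\hline
Theorem \ref{t:linear} & linear & $h$ & $\Omega(\sqrt\kappa)$\\
Theorem \ref{t:accuracy} & any & $h$, vertex tokens only & $\Omega(\log(1/\eps)/\log(hp))$\\
\hline
\end{tabular}
\caption{Memory and depth for electric flow. Here $p$ is the precision in bits. The lower bounds hold once $n$ exceeds a fixed polynomial in $h$, $p$ and $\kappa$.}
\label{tab}
\end{table}

\subsection{Related Work}

Sanford, Hsu and Telgarsky \cite{SHT} related Transformers to massively parallel computation (MPC), and separated softmax from kernel attention on pointer chasing. Depth and width for combinatorial graph problems were studied in \cite{SFH,Yeh}. We use the formal model of \cite{SHT}, with the input formats of \cite{Kim} and \cite{GPS}. For linear systems, \cite{Yan} implement preconditioned Richardson iteration for kernel regression, and \cite{ZLS} learn multilevel preconditioners with attention. We know of no earlier Transformer for general Laplacians with logarithmic depth and polylogarithmic width.

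Our solver uses the squaring chain of Peng and Spielman \cite{PS}, who call a spectral sparsifier after every squaring. Derandomized squaring \cite{MRSV} avoids these calls, but multiplies the number of edges at every level. Powers of a random walk can also be sparsified by sampling paths \cite{CCLPT,JKPS}.

We split edges into copies of low leverage, and join pairs of copies in series using the triangle inequality for resistance. Both ideas come from the approximate Gaussian elimination of Kyng and Sachdeva \cite{KS}. The closest earlier algorithm is its parallel version by Sachdeva and Zhao \cite{SZ}, which builds on \cite{KLPSS}. It has $O(\log n)$ levels, each with $O(\log\log n)$ sequential smoothing steps, and does not depend on $\kappa$. What is new here is an invariant for \emph{squaring}. Each squaring roughly halves effective resistances, and this pays exactly for keeping one new resistor per old one. A level can therefore be built, and applied, in $O(1)$ parallel steps.

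Section~\ref{s:vertex} combines the clustering of Baswana and Sen \cite{BS} with the random-spanner bound on resistance of Kapralov and Panigrahy \cite{KP}. Theorem~\ref{t:linear} uses locality and communication in the manner of \cite{Lou,SHT}. Theorem~\ref{t:accuracy} follows the round-by-round analysis of pointer chasing \cite{NW}. Entropy arguments for matrix chains over $\F_2$ appear in \cite{LLMR}.

\section{Preliminaries and Notation}

\subsection{Graphs}

The input is a connected simple graph with $n$ vertices and $d$ edges. Edge $e$ has resistance $r_e$ and conductance $w_e=1/r_e$. Let $b_{uv}$ be the indicator vector of $u$ minus that of $v$. The Laplacian is $\gL=\sum_{e=uv}w_eb_{uv}b_{uv}^\top$. With $\hat I=I-\frac1n\vec1\vec1^\top$, we assume the normalization
\[
\hat I/\kappa\preceq\gL\preceq\hat I
\]
for a known $\kappa\ge2$. We put $\Lambda=\log(n\kappa)$, with $\log$ in base $2$.

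The effective resistance $\gR(u,v)=b_{uv}^\top\gL^\dagger b_{uv}$ is the least energy $\sum_e r_ef_e^2$ of a unit flow $f$ from $u$ to $v$. It is a metric, it is at most $2\kappa$, and $\gR(u,v)\le r_e$ for every edge $e=uv$.

A \emph{demand} is a vector $\psi\perp\vec1$ with $\|\psi\|_\infty=1$. Write $\|x\|_\gL^2=x^\top\gL x$. A potential $\phi$ is an \emph{$\eps$-solution} if
\[
\|\phi-\gL^\dagger\psi\|_\gL\le\eps\,\|\gL^\dagger\psi\|_\gL .
\]
Equivalently, the flow induced by $\phi$ has relative error $\eps$ in the energy norm.

\begin{fact}[Matrix Chernoff bound \cite{Tropp}]\label{f:chernoff}
Let $Y_i$ be independent random matrices of dimension at most $n$, with $0\preceq Y_i\preceq\tau I$ and $\sum_i\E Y_i=I$. For $0<\xi\le1$, we have $\Pr[\|\sum_iY_i-I\|>\xi]\le2n\exp(-\xi^2/(3\tau))$.
\end{fact}

\subsection{Transformers}

A Transformer of \emph{width} $h$ and \emph{precision} $p$ stores $h$ numbers in each token, each with $p$ bits on either side of the binary point. Inputs have the same format. We always assume $p\ge\log(2n/\eps)$.

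A layer has at most $h$ heads. In each head, token $i$ computes from its state a query $q_i$, a key $k_i$ and a value $v_i$, each consisting of at most $h$ such numbers. The head returns the rounded value of
\[
\frac{\sum_je^{\langle q_i,k_j\rangle}v_j}{\sum_je^{\langle q_i,k_j\rangle}}\quad\text{(softmax)}
\qquad\text{or}\qquad
\sum_j\langle q_i,k_j\rangle v_j\quad\text{(linear)}.
\]
A token-wise map turns the old state and the head outputs into the new state. As in \cite{SHT}, token-wise maps model the MLPs and are unrestricted. Those in our constructions are computable in time $\poly(h,p)$.

Every token starts with its index and with independent random bits, and there is one blank token. The token of vertex $u$ also receives $\psi_u$, and must output $\phi_u$. The graph is supplied in one of two ways.
\begin{enumerate}[leftmargin=*]
\item An \textbf{edge-token Transformer} has a token $(u,v,w_e)$ for every edge $e=uv$. This is a column of the incidence matrix in sparse form.
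\item A \textbf{vertex-token Transformer} has no edge tokens. In every layer, vertex $u$ also receives $\bigoplus_{v\sim u}\mu(z_u,z_v,w_{uv})$, where $z_u,z_v$ are the current states. The message function $\mu$ may be randomized, and $\oplus$ is a commutative and associative operation on strings of $O(hp)$ bits. Our construction uses two such operations: summation, and keeping a prescribed number of the largest distinct messages.
\end{enumerate}
Multiplication by $\gL$ is a special case of message passing. Hence the second model contains a finite-precision version of the parameter-efficient architecture of \cite[Section 5]{CCS}, with the incidence matrix held fixed.

\section{Narrow Transformers as Fast Solvers for Laplacian Problems}\label{s:upper}

\begin{theorem}[Electric flow in logarithmic depth]\label{t:main}
Let $0<\eps\le\delta\le1/2$, and let the inputs have $O(\log(n\kappa/\eps))$ bits. There is an edge-token softmax Transformer, depending only on $n,\kappa,\delta,\eps$, with width $\poly(\Lambda/\delta)$, precision $O(\log(n\kappa/\eps))$ and
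\[
O\!\left(\Big(\log\kappa+\log\log\frac1\delta\Big)\cdot\frac{\log(1/\eps)}{\log(1/\delta)}\right)
\]
layers, such that the following holds for every graph. With probability at least $1-1/n$ over the random bits, the Transformer returns an $\eps$-solution for every demand.
\end{theorem}

\textbf{Discussion.} The parameter $\delta$ trades width for depth. If the ratio between conductances is polynomially bounded, then $\kappa=\poly(n)$. In that case $O(\log n)$ layers give error $1/\poly\log n$ at polylogarithmic width, and error $1/\poly(n)$ at width $n^{\alpha}$ for any fixed $\alpha>0$.

This depth is conditionally optimal. Take one cycle of length $n$ or two of length $n/2$, with conductances $1/8$. Join a new vertex $z$ to all the others with conductance $n^{-4}$. Then $\gR(u,z)$ is $(1+o(1))n^3$ in the first case and $(2+o(1))n^3$ in the second, so a $1/4$-solution for $b_{uz}$ tells them apart. Under the one-versus-two-cycles conjecture for MPC, narrow Transformers need $\Omega(\log n)$ layers to do so \cite{SHT}.

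The next three subsections describe the construction. Proofs are in Appendix~\ref{a:upper}.

\subsection{Additional Setup}\label{ss:setup}

A \emph{network} is a list of resistors on the vertex set, with parallel resistors and loops allowed. Every resistor has two \emph{ends}. An end $\alpha$ lies at one endpoint, and has the other endpoint $a_\alpha$ as its \emph{far vertex}. It inherits the resistance $r_\alpha$ and conductance $w_\alpha$ of the resistor. Both ends of a loop lie at the same vertex.

Define $T(A)=2A-A^2$. If $P=I-A$ is a random walk matrix, then $T(A)=I-P^2$ is the Laplacian of the two-step walk.

Fix a number of levels $J\ge1$ and an error $0<\eta\le1/(2J+2)$. Let $N$ be the least power of two with
\[
N\ge288\,\eta^{-2}\ln\big(8n^2(J+1)\big).
\]
We build networks $\gH_0,\dots,\gH_J$ with Laplacians $\gL_0,\dots,\gL_J$. Let $M$ be an upper bound on $|\gH_0|+JnN$, and let $\gamma$ be the largest power of two not exceeding $\eta/(8M\kappa)$. We call $\gH_0$ \emph{admissible} if it has no loops, its conductances are multiples of $\gamma$, and
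\begin{equation}\label{e:adm}
(1-\eta)\gL\preceq\gL_0\preceq\gL,
\qquad
r\ge N\max\{1,\gR(u,v)\}\ \text{ for every resistor $(u,v,r)$ of $\gH_0$}.
\end{equation}
With edge tokens, we replace each edge $e$ by $N$ copies of conductance $w_e/N$, rounded down to a multiple of $\gamma$.

\subsection{Squaring by Putting Resistors in Series}

\begin{algorithm}[h]
\caption{Series squaring: from $\gH_j$ to $\gH_{j+1}$}\label{alg}
\begin{enumerate}[leftmargin=*]
\item \textbf{Pad.} At each vertex $x$, add $N$ loops of conductance $(1-[\gL_j]_{xx})/(2N)$, unless this is zero. The ends at $x$ now have total conductance $1$.
\item \textbf{Extend.} Each resistor independently picks one of its two ends $\alpha$ uniformly. It then picks an end $\alpha'$ at the same vertex, with probability $w_{\alpha'}$. It is replaced by a resistor between $a_\alpha$ and $a_{\alpha'}$ of resistance $(r_\alpha+r_{\alpha'})/2$. All replacements are simultaneous.
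\item \textbf{Round.} Multiply every conductance by $1-\eta/4$ and round it down to a multiple of $\gamma$. Delete loops and resistors of conductance zero.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Series squaring]\label{l:chain}
Let $\gH_0$ be admissible. Then $|\gH_j|\le|\gH_0|+jnN$, and with probability at least $1-1/(4n)$,
\begin{equation}\label{e:chain}
(1-\eta)\,T(\gL_j)\preceq\gL_{j+1}\preceq T(\gL_j)\qquad\text{for all }0\le j<J.
\end{equation}
On this event, $\gL_j\succeq(1-\eta)^{j+1}\big(1-(1-1/\kappa)^{2^j}\big)\hat I$ for all $j\le J$.
\end{lemma}

\textbf{Discussion.} Step 2 gives an unbiased estimate of $T(\gL_j)$. It concentrates if every new resistor has resistance much larger than the effective resistance between its endpoints. Losing even a constant factor in this ratio at each level would force $N=\poly(\kappa)$. The proof shows that no such loss accumulates. Every resistor at level $j$ satisfies
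\begin{equation}\label{e:inv}
r\ge N\max\{1,\,2^{-j}\gR(u,v)\},
\end{equation}
where $\gR$ always refers to the \emph{input} graph. On the other hand, effective resistances at level $j$ are $O(1+2^{-j}\gR(u,v))$. The algorithm never estimates either quantity.

\subsection{Implementing the Solver with Attention}

Every step reduces to one primitive.

\begin{lemma}[Softmax attention computes prefix sums]\label{l:prefix}
Suppose that each of $\poly(n)$ tokens holds at most $S$ pairs $(k,v)$ and at most $S$ queries $q$. Keys and queries are nonnegative $b$-bit integers, and values are $b'$-bit integers. One softmax layer of width $\poly(S,b)$ and precision $O(b+b'+\log(nS))$ returns to every query $q$ the exact sum $\sum_{k<q}v$, taken over the pairs of all tokens.
\end{lemma}

A constant number of prefix sums executes Algorithm~\ref{alg}, or multiplies a vector by $\gL_j$. Following \cite{PS}, we turn the chain into an approximate inverse:
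\begin{equation}\label{e:X}
W_j=I-\tfrac12\gL_j,\qquad X_J=I,\qquad X_j=\tfrac12I+2W_jX_{j+1}W_j .
\end{equation}

\begin{lemma}[Approximate inverse]\label{l:inverse}
Let $J=\lceil\log(\kappa\ln(4/\delta))\rceil$ and $\eta=\delta/(4J+4)$. If \eqref{e:adm} and \eqref{e:chain} hold, then $\|\hat I-\gL^{1/2}X_0\gL^{1/2}\|\le\delta/2$.
\end{lemma}

\textbf{Discussion.} The Transformer builds the chain in $O(J)$ layers. It then runs preconditioned gradient descent, $\phi\leftarrow\phi+X_0(\psi-\gL\phi)$, using $O(J)$ layers per step.

\subsection{Positional Encodings and Parallel Solvers}

\begin{corollary}[Resistive embedding and heat kernel]\label{c:pe}
Let $0<\delta\le1/2$ and $s\ge1$. Edge-token softmax Transformers compute each of the following with probability at least $1-1/n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Vectors $z_u$ of dimension $O(\delta^{-2}\log n)$ with $\|z_u-z_v\|_2^2\in(1\pm\delta)\gR(u,v)$ for all $u,v$. The width is $\poly(\Lambda/\delta)$ and the depth is $O(\log\kappa+\log\log(1/\delta))$.
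\item A vector within $\delta\|\psi\|_2$ of $e^{-s\gL}\psi$ in Euclidean norm. The width is $\poly(\Lambda,\log s,1/\delta)$ and the depth is $O(\log(s/\delta))$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Massively parallel solver]\label{c:mpc}
Fix $\alpha>0$, and let $\kappa\le\poly(n)$ and $\eps\ge1/\poly\log n$. With probability at least $1-1/n$, an $\eps$-solution can be computed in $O(\log n)$ MPC rounds, with $n^\alpha$ words per machine and $d\cdot\poly\log n$ words in total.
\end{corollary}

\section{Memory-Efficient Implementation on Dense Graphs}\label{s:vertex}

Edge tokens take quadratic memory when the graph is dense. They serve only to supply $\gH_0$ and to multiply by $\gL$, and message passing can do both.

\begin{lemma}[An admissible network by message passing]\label{l:init}
With probability at least $1-1/(2n)$, a vertex-token Transformer of width $\poly(\Lambda,N)$ and depth $O(\Lambda)$ produces an admissible $\gH_0$ in which every vertex stores $O(\Lambda^5N)$ resistors.
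\end{lemma}

\begin{theorem}[Vertex tokens suffice]\label{t:vertex}
Theorem~\ref{t:main} holds for vertex-token softmax Transformers, with $O(\log n)$ additional layers.
\end{theorem}

\textbf{Discussion.} For constant error, the whole Transformer stores $n\cdot\poly\log(n\kappa)$ bits and has $O(\log(n\kappa))$ layers. The proof spreads random labels along randomly marked edges. If the endpoints of an edge often see the same label, their effective resistance is small, and the edge can be sampled at a low rate. Details are in Appendix~\ref{a:vertex}.

\section{What Narrow Transformers Cannot Do}\label{s:lower}

Below, $c$ and $C$ are positive absolute constants. Proofs are in Appendix~\ref{a:lower}.

\subsection{Linear Attention}

\begin{theorem}[Linear attention needs $\sqrt\kappa$ layers]\label{t:linear}
Let $\ell\ge2$ be even, and let $m\ge C\ell h^3p$ be a power of two. There is a graph with $n=2m(\ell+1)$ and $\kappa=16(\ell+1)^2$ for which the following holds. Consider a Transformer of width $h$ and precision $p$ whose heads are all linear. It may use both edge tokens and message passing. If for each demand it returns a $1/4$-solution with probability at least $2/3$, then it has at least $\ell/2$ layers.
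\end{theorem}

\textbf{Discussion.} Chebyshev iteration reaches constant error in $O(\sqrt\kappa)$ layers by message passing alone. On large graphs, narrow linear attention therefore gives no asymptotic gain in the worst case, whereas softmax attention reduces the depth to $O(\log\kappa)$. Since queries and keys are arbitrary token-wise functions, the bound also covers kernelized attention.

\subsection{High Accuracy}

\begin{theorem}[Accuracy needs memory]\label{t:accuracy}
Let $n\ge(hp)^C$ be a power of two. Consider a vertex-token Transformer of width $h$ and precision $p$, whose heads may be arbitrary functions of all the token states. Suppose that on each input with $\kappa=2$ it returns an $\eps$-solution with probability at least $2/3$. Then it has at least $\lfloor c\log(1/\eps)/\log(hp)\rfloor$ layers.
\end{theorem}

\textbf{Discussion.} Suppose that $h$ exceeds $p$ and a sufficiently large power of $\log n$, and that $\eps\le1/h$. For $\kappa=2$, Theorem~\ref{t:vertex} with $\delta=h^{-\Omega(1)}$ gives
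\[
O\Big(\log n+\log\log h\cdot\frac{\log(1/\eps)}{\log h}\Big)
\]
layers. So the lower bound is tight up to the factor $\log\log h$ and the additive term. The proof uses dense graphs, and does not apply to edge tokens. We also do not determine whether the factors $\log\kappa$ and $\log(1/\eps)/\log(1/\delta)$ in Theorem~\ref{t:main} can be added instead of multiplied.

\appendix

\section{Proofs for Section \ref{s:upper}}\label{a:upper}

All the matrices $\gL_j,W_j,X_j$ preserve the space $\vec1^\perp$. Inverses, and inequalities involving them, are taken on that space.

\subsection{Series Squaring}

\begin{proof}[Proof of Lemma \ref{l:chain}]
Only Step 1 adds resistors, which gives the bound on $|\gH_j|$. We prove the rest by induction. Suppose that \eqref{e:chain} holds below level $j$, and that $\gH_j$ satisfies \eqref{e:inv}. For $j=0$ this is \eqref{e:adm}. Since $T(x)\le1$ for all $x$, we have $\gL_j\preceq I$, so Step 1 is well defined.

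\emph{Spectral gap.} On $[0,1]$ the function $T$ is increasing and concave, with $T(0)=0$. Hence $T(ax)\ge aT(x)$ for $a,x\in[0,1]$. The $i$-th iterate of $T$ at $1/\kappa$ is $1-(1-1/\kappa)^{2^i}$. The stated lower bound on $\gL_j$ follows by induction. As $(1-\eta)^{J+1}\ge1/2$, we obtain
\begin{equation}\label{e:gap}
T(\gL_j)\succeq\gL_j\succeq\hat I/(2\kappa).
\end{equation}

\emph{Squaring halves resistances.} For $0\prec A\preceq I$,
\[
T(A)^{-1}=\tfrac12\big(A^{-1}+(2I-A)^{-1}\big)\preceq\tfrac12(A^{-1}+I).
\]
Together with \eqref{e:adm} and \eqref{e:chain}, this gives $\gL_i^{-1}\preceq(1-\eta)^{-(i+1)}(2^{-i}\gL^{-1}+I)$ for $i\le j$, by induction on $i$. One more application yields
\begin{equation}\label{e:halve}
T(\gL_j)^{-1}\preceq2\big(2^{-(j+1)}\gL^{-1}+I\big).
\end{equation}

\emph{The invariant.} The loops added in Step 1 have resistance at least $N$, so they satisfy \eqref{e:inv}. Let Step 2 join ends $\alpha,\alpha'$ at $x$, with far vertices $a,a'$, and put $r=(r_\alpha+r_{\alpha'})/2$. Then $r\ge N$, and the triangle inequality gives
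\[
r\ge N2^{-(j+1)}\big(\gR(a,x)+\gR(x,a')\big)\ge N2^{-(j+1)}\gR(a,a').
\]
Step 3 only increases resistances, so $\gH_{j+1}$ satisfies \eqref{e:inv}. Moreover, \eqref{e:halve} and $\|b_{aa'}\|_2^2\le2$ imply
\begin{equation}\label{e:lev}
r^{-1}\,b_{aa'}^\top T(\gL_j)^{-1}b_{aa'}\le\frac{2}{r}\big(2^{-(j+1)}\gR(a,a')+2\big)\le\frac6N .
\end{equation}

\emph{The mean.} Let $\gL'$ be the Laplacian after Step 2, and let $P=I-\gL_j$. Then $P$ is symmetric and stochastic, and $P_{xa}$ is the total conductance of the ends at $x$ with far vertex $a$. Write $B_{aa'}=b_{aa'}b_{aa'}^\top$. Conditionally on $\gH_j$,
\[
\E\gL'=\sum_x\sum_{\alpha,\alpha'\text{ at }x}\frac{w_{\alpha'}}2\cdot\frac{2w_\alpha w_{\alpha'}}{w_\alpha+w_{\alpha'}}B_{a_\alpha a_{\alpha'}}
=\frac12\sum_x\sum_{\alpha,\alpha'\text{ at }x}w_\alpha w_{\alpha'}B_{a_\alpha a_{\alpha'}},
\]
where the second equality averages the terms $(\alpha,\alpha')$ and $(\alpha',\alpha)$. The right side equals
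\[
\frac12\sum_{a,a'}[P^2]_{aa'}B_{aa'}=I-P^2=T(\gL_j).
\]

\emph{Concentration.} Given $\gH_j$, the new resistors are independent. Conjugate their Laplacians by $T(\gL_j)^{-1/2}$. By \eqref{e:lev}, Fact~\ref{f:chernoff} applies with $\tau=6/N$ and $\xi=\eta/4$. It gives
\[
(1-\eta/4)T(\gL_j)\preceq\gL'\preceq(1+\eta/4)T(\gL_j),
\]
except with probability $2n\exp(-\eta^2N/288)\le1/(4n(J+1))$.

After multiplication by $1-\eta/4$, the Laplacian lies between $(1-\eta/2)T(\gL_j)$ and $T(\gL_j)$. Rounding subtracts a Laplacian of norm at most $2M\gamma\le\eta/(4\kappa)$. By \eqref{e:gap}, the subtracted matrix is at most $(\eta/2)T(\gL_j)$. This proves \eqref{e:chain} at level $j$, and a union bound over the levels finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:inverse}]
For $0\prec A\preceq I$, a check on eigenvalues gives the identity of \cite{PS}:
\[
A^{-1}=\tfrac12I+2(I-\tfrac12A)\,T(A)^{-1}(I-\tfrac12A).
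\]
Suppose that $a\gL_{j+1}^{-1}\preceq X_{j+1}\preceq a'\gL_{j+1}^{-1}$, with $a\le1\le a'$. The identity and \eqref{e:chain} then give $a\gL_j^{-1}\preceq X_j\preceq\frac{a'}{1-\eta}\gL_j^{-1}$.

Our parameters satisfy $(1-\eta)^{J+1}\ge1-\delta/4$ and $(1-1/\kappa)^{2^J}\le\delta/4$. So Lemma~\ref{l:chain} gives $(1-\delta/2)\gL_J^{-1}\preceq X_J\preceq\gL_J^{-1}$. Descending to level $0$ and using \eqref{e:adm},
\[
(1-\delta/2)\gL^{-1}\preceq X_0\preceq(1-\eta)^{-(J+1)}\gL^{-1}\preceq(1+\delta/2)\gL^{-1}.\qedhere
\]
\end{proof}

\subsection{The Transformer}

\begin{proof}[Proof of Lemma \ref{l:prefix}]
We have $k<q$ exactly when there is a bit position $t$ at which $q$ has a $1$, $k$ has a $0$, and all higher bits agree. This position is unique.

Use one head for each choice of a pair slot, a query slot and a position $t$. Let $q'$ be $q$ with bit $t$ cleared, and code bits as $\pm1$. Take the logit $-\beta\sum_{i\ge t}(1-q'_ik_i)$, which is an inner product of dimension at most $b+1$. It is $0$ if $k$ matches $q'$ in positions $t$ and above, and at most $-2\beta$ otherwise. Ordinary tokens have value $(v,0)$, with $v=0$ in an empty slot. The blank token has the zero key vector and value $(0,1)$.

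The ratio of the two output coordinates is $\sum e^{\mathrm{logit}}v$. For a suitable $\beta=O(b'+\log n)$, this is within $1/4$ of the sum over matching keys. The second coordinate is at least $1/\poly(n)$, so the stated precision changes the ratio by less than $1/4$. Rounding to the nearest integer therefore gives the matching sum exactly. The token adds these sums over all pair slots and all positions at which $q$ has a $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $J$ and $\eta$ from Lemma~\ref{l:inverse}, and take $M=(n^2+Jn)N$. Each edge token creates its $N$ copies as in Section~\ref{ss:setup}. They satisfy the resistance bound in \eqref{e:adm}, because $r_e\ge\gR(u,v)$ and $w_e\le\gL_{uu}\le1$. Rounding lowers the Laplacian by at most $2M\gamma\hat I\preceq\eta\gL$. So $\gH_0$ is admissible.

A resistor stays in the token that created it, and tokens retain all levels. Each token thus holds $O(J^2N)$ resistors. Two queries to Lemma~\ref{l:prefix} give the sum of all values with a prescribed key. In one layer, then, a resistor can read numbers stored at its endpoints, or a vertex can sum numbers posted by its incident resistors. In particular, degrees and products with $\gL$ or $\gL_j$ take $O(1)$ layers.

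\emph{Building the chain.} Once degrees are known, Steps 1 and 3 of Algorithm~\ref{alg} are token-wise. For Step 2, number the vertices $0,\dots,n-1$. Order the ends first by the vertex at which they lie, and then by token, slot and side.

One prefix sum gives each end $\alpha$ the total conductance $s_\alpha$ of the ends before it. The intervals $[s_\alpha,s_\alpha+w_\alpha)$ of the ends at $x$ partition $[x,x+1)$. Their endpoints lie on the dyadic grid of spacing $\gamma/(2N)$. Now each end posts the value $(a_\alpha,w_\alpha)$ with key $s_\alpha$, and the negated value with key $s_\alpha+w_\alpha$. A resistor extending at $x$ draws a uniform grid point $y\in[x,x+1)$ and sums all values with key at most $y$. Everything cancels except the data of the end whose interval contains $y$. This samples $\alpha'$ with exactly the required law, independently for different resistors.

Hence $O(J)$ layers build the chain. All keys have $O(\log(n\kappa/\delta))$ bits, so the width is $\poly(\Lambda/\delta)$.

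\emph{Solving.} To apply $X_0$ to a vector $y_0$, compute $y_{j+1}=W_jy_j$ for $j<J$. Then set $x_J=y_J$ and $x_j=\frac12y_j+2W_jx_{j+1}$. By \eqref{e:X}, $x_0=X_0y_0$, and this takes $O(J)$ layers.

Start from $\phi=0$ and repeat $\phi\leftarrow\phi+X_0(\psi-\gL\phi)$. On the event of Lemma~\ref{l:chain}, which does not involve $\psi$, Lemma~\ref{l:inverse} shows that each step multiplies $\|\phi-\gL^\dagger\psi\|_\gL$ by at most $\delta/2$. In exact arithmetic, $\lceil\log(1/\eps)/\log(1/\delta)\rceil$ steps give relative error at most $\eps/2$.

Finally, round every computed vector to multiples of $\zeta$. Since $\|W_j\|\le1$, this perturbs a step by $O(J2^J\sqrt n\,\zeta)$ in Euclidean norm. By the contraction, the perturbations add up geometrically in $\|\cdot\|_\gL$. As $\|\gL^\dagger\psi\|_\gL\ge1$, it suffices to take $\zeta=1/\poly(n\kappa/\eps)$. All magnitudes are at most $\poly(n\kappa/\eps)$, which gives the stated precision.
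\end{proof}

\subsection{Corollaries}

\begin{proof}[Proof of Corollary \ref{c:pe}]
Rounding is handled as above.

(a) We use a random projection, as in \cite{SS}. Let $g_0,\dots,g_J$ be independent vectors of random signs. Compute $x_J=g_J$ and $x_j=g_j/\sqrt2+\sqrt2\,W_jx_{j+1}$. Then $x_0=Fg$, where $g$ stacks the $g_j$, and $FF^\top=X_0$ by \eqref{e:X}. Lemma~\ref{l:inverse} gives $\|F^\top b_{uv}\|_2^2\in(1\pm\delta/2)\gR(u,v)$.

Run $k=O(\delta^{-2}\log n)$ independent copies in parallel, and scale by $k^{-1/2}$. Random sign projections of this dimension preserve $n^2$ given squared norms within $1\pm\delta/4$, with probability at least $1-1/(2n)$ \cite{Ach}.

(b) Let $0\preceq(1-\eta)A\preceq A'\preceq A\preceq I$ with $\eta\le1/2$. Then $A-A'=A^{1/2}EA^{1/2}$ with $\|E\|\le\eta$. Since $x(1-x)^{2i}\le1/(i+1)$ on $[0,1]$, and $A\preceq2A'$,
\[
\|A^{1/2}(I-A)^i\|\le(i+1)^{-1/2},\qquad\|A^{1/2}(I-A')^i\|\le\sqrt2\,(i+1)^{-1/2}.
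\]
Telescoping gives, for every $m\ge1$,
\begin{equation}\label{e:power}
\|(I-A)^m-(I-A')^m\|\le\sqrt2\,\eta\sum_{i=0}^{m-1}\frac1{\sqrt{(i+1)(m-i)}}\le6\eta .
\end{equation}
Take $J=\lceil\log(4s/\delta)\rceil$ and $\eta=\delta/(12J+12)$. Build the chain for $s2^{-J}\gL$, with $8\kappa/\delta$ in place of $\kappa$. We have $I-T(\gL_j)=(I-\gL_j)^2$, so $J+1$ applications of \eqref{e:power} give
\[
\|(I-\gL_J)-(I-s2^{-J}\gL)^{2^J}\|\le\delta/2.
\]
Also, $|e^{-x}-(1-x/m)^m|\le1/m$ for $0\le x\le m$. Hence $\|(I-\gL_J)-e^{-s\gL}\|\le3\delta/4$, and the Transformer returns $(I-\gL_J)\psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:mpc}]
Take $\delta=\eps$ in the proof of Theorem~\ref{t:main}. Each of its $O(\log n)$ layers consists of local computation and of prefix sums on $d\cdot\poly\log n$ items. These are obtained by sorting keys and queries together and then scanning. Both operations take $O(1/\alpha)$ rounds with linear total memory \cite{GSZ}.
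\end{proof}

\section{Proofs for Section \ref{s:vertex}}\label{a:vertex}

\begin{proof}[Proof of Lemma \ref{l:init}]
Let $K=\lceil C\Lambda\rceil$ for a large constant $C$. For every scale $\rho\in\{1,2,4,\dots,2^{\lceil\log\kappa\rceil+1}\}$, perform $K$ independent runs of the following process. There are at most $K^2$ runs, and they proceed in parallel.

\emph{One run.} Each vertex creates a label consisting of its index and $K$ random bits. A label \emph{survives round $i$} if its $i$-th bit is $1$. Initially every vertex is live and holds its own label.

In round $i=1,\dots,K$, every live vertex $u$ marks each edge $e$ to a live neighbor independently, with probability $1-e^{-\rho w_e}$. It \emph{hears} the labels of the neighbors across the edges it marked. If some heard label survives round $i$, then $u$ adopts the one of largest index. Otherwise $u$ \emph{retires} and stores the labels it heard. Every vertex remembers its past labels.

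A vertex that never retires holds a label that survived all $K$ rounds. So all vertices retire, except with probability $n2^{-K}$. The bits used in round $i$ are independent of all earlier choices. Hence $u$ retires in round $i$ after hearing more than $K$ labels with probability at most $2^{-K}$. Outside these events, one message-passing layer implements a round: it keeps the $K$ largest distinct labels, ranking survivors first and then by index.

The \emph{owner} of an edge $uv$ is the endpoint that retires first, with ties broken by index. Suppose that the owner is $u$ and that it retires in round $i$. The edge is \emph{certified} if, in round $i$, vertex $u$ heard the label that $v$ held at the start of that round. Ownership and certification are functions of the states of the two endpoints.

\emph{Little conductance is uncertified.} Fix a live vertex $u$ and a round, and condition on the past. For each label $\lambda$, let $x_\lambda$ be $\rho$ times the total conductance from $u$ to live vertices holding $\lambda$. Independently for each $\lambda$, the label is unheard with probability $e^{-x_\lambda}$, and it survives with probability $1/2$. Let $U$ be the sum of $x_\lambda$ over the unheard labels. Then
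\[
\E\big[e^{U/2}\,\mathbf 1\{u\text{ retires}\}\big]
=\prod_\lambda\Big(e^{-x_\lambda/2}+\frac{1-e^{-x_\lambda}}2\Big)
=\prod_\lambda\Big(1-\frac{(1-e^{-x_\lambda/2})^2}2\Big)\le1 .
\]
So $u$ retires in this round with $U>2K$ with probability at most $e^{-K}$. Outside these events, the uncertified edges owned by any vertex have total conductance at most $2K/\rho$.

\emph{Certified edges have small effective resistance.} If $uv$ is certified, then $v$ and a marked neighbor of $u$ held the same label. Tracing this label back to its origin gives a path of at most $2K$ marked edges from $u$ to $v$. Any edge $e$ is marked during the run with probability at most $2K\rho w_e$.

Suppose that $uv$ is certified with probability at least $1/2$. Condition on certification, send a unit flow along a simple such path, and take the expectation. The result is a unit flow $f$ from $u$ to $v$ with $|f_e|\le4K\rho w_e$ and $\sum_e|f_e|\le2K$. Therefore
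\[
\gR(u,v)\le\sum_ef_e^2/w_e\le8K^2\rho .
\]
Consequently, if $\gR(u,v)>8K^2\rho$, then some run at scale $\rho$ leaves $uv$ uncertified, except with probability $2^{-K}$.

\emph{Sampling.} Let $\rho_e$ be the largest scale at which some run leaves $e=uv$ uncertified, and assign $e$ to its owner in the first such run. If there is no such run, put $\rho_e=1/2$ and assign $e$ to its smaller endpoint. Either $2\rho_e$ is a scale at which all runs certify $e$, or $\rho_e\ge2\kappa$. Outside the bad events above, it follows that
\[
\gR(u,v)\le16K^2\rho_e,\qquad\sum_{e\text{ assigned to }x}w_e\rho_e\le1+2K^3\quad\text{for every vertex }x.
\]
Put $R_e=16K^2N\rho_e$, so that $R_e\ge N\max\{1,\gR(u,v)\}$. Independently for each edge, create $\lfloor w_eR_e\rfloor$ or $\lceil w_eR_e\rceil$ copies of resistance $R_e$, with mean $w_eR_e$. The expected number of copies assigned to a vertex is at most $48K^5N$. By the scalar Chernoff bound, the actual number is at most $96K^5N$, except with probability $e^{-K}$. One more message-passing layer therefore delivers every sampled edge, with its multiplicity, to its assigned vertex.

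The sampled Laplacian has mean $\gL$, and every copy satisfies $\gR(u,v)/R_e\le1/N$. By Fact~\ref{f:chernoff}, it lies within $(1\pm\eta/4)\gL$, except with probability $1/(4n)$. Apply Step 3 of Algorithm~\ref{alg}, with $M=(96K^5+J)nN$. As in the proof of Lemma~\ref{l:chain}, the result satisfies \eqref{e:adm}.

It suffices to compute the coin probabilities to $K$ bits. The total variation error from doing so and the remaining bad events together have probability $\poly(n,K)2^{-K}$. This is at most $1/(4n)$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:vertex}]
Obtain $\gH_0$ from Lemma~\ref{l:init}, and follow the proof of Theorem~\ref{t:main}. That proof allows a resistor to be stored in any token. Its only further use of the input graph is the product $\gL\phi$, which takes one message-passing layer. The failure probability is at most $3/(4n)$. Of the $O(\log n+\log\kappa)$ extra layers, the second term is absorbed in the bound of Theorem~\ref{t:main}.
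\end{proof}

\section{Proofs for Section \ref{s:lower}}\label{a:lower}

\subsection{Linear Attention}

\begin{proof}[Proof of Theorem \ref{t:linear}]
Take $2m$ paths, each with $\ell$ edges of conductance $1/8$. Call one end of each path its root and the other its tip. Join every two roots by an edge of conductance $1/(16m)$. Then $\gL\preceq I$.

For a vector $x$, let $\bar x$ be its mean over the roots. Let $E_1$ and $E_2$ be the contributions of the paths and of the clique to $x^\top\gL x$. By Cauchy--Schwarz along each path,
\[
\sum_v(x_v-\bar x)^2\le2\sum_v(x_v-x_{\mathrm{root}(v)})^2+2(\ell+1)\sum_{\text{roots }v}(x_v-\bar x)^2\le16\ell^2E_1+16(\ell+1)E_2 .
\]
So $\kappa=16(\ell+1)^2$ is valid.

For $\sigma\in\{\pm1\}^m$, place the demand $(\sigma,-\sigma)$ on the tips. Every path carries one unit of flow, and the total energy is $16m(\ell+1)$. By Hoeffding's inequality and greedy selection, there are at least $e^{m/8}$ sign vectors at pairwise Hamming distance at least $m/4$. Fix the random bits so that the Transformer succeeds on at least two thirds of them.

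Suppose that there are fewer than $\ell/2$ layers. A linear head depends on the other tokens only through the matrix $\sum_jk_jv_j^\top$. Over all heads and layers, these matrices are described by $O(\ell h^3p)$ bits. If $C$ is large, two successful vectors $\sigma\ne\sigma'$ therefore produce the same matrices. By induction on the layer, the two executions give the same output at every vertex whose distance from the tips is at least $\ell/2$. In particular, they induce the same flow on the $\ell/2$ edges of each path nearest the root.

The true flows differ by $2$ on at least $m/2$ paths. On the edges just described, their difference has energy at least $\frac m2\cdot\frac\ell2\cdot8\cdot4=8m\ell$. But each output has error at most $\sqrt{m(\ell+1)}$ in the energy norm. By the triangle inequality, the same energy is at most $4m(\ell+1)$. This contradicts $\ell\ge2$.
\end{proof}

\subsection{High Accuracy}

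We write $H$ for Shannon entropy in bits.

\begin{lemma}\label{l:entropy}
Let $A\in\F_2^{m\times m}$ and $x\in\F_2^m$ be independent, with $H(A)=m^2-D$ and $H(x)=m-\Delta$. For every integer $1\le t<m$,
\[
m-H(Ax\mid x)\le\frac{\Delta+1}{1-t/m}+\frac Dt .
\]
\end{lemma}

\begin{proof}
If a subspace of dimension at most $t$ contains $x$ with probability $q$, then $H(x)\le1+qt+(1-q)m$. Thus $q\le(\Delta+1)/(m-t)$. Let $X$ have $t$ independent copies of $x$ as its columns. Exposing them one at a time gives
\[
\E\operatorname{rank}X\ge t\Big(1-\frac{\Delta+1}{m-t}\Big).
\]
For fixed $X$, the product $AX$ determines $A$ up to $2^{m(m-\operatorname{rank}X)}$ possibilities. Hence
\[
t\,H(Ax\mid x)\ge H(AX\mid X)\ge m\,\E\operatorname{rank}X-D .
\]
Dividing by $t$ proves the claim.
\end{proof}

\begin{lemma}[Matrix chains need many rounds]\label{l:rounds}
Players $1,\dots,k$ hold independent uniform matrices $A_1,\dots,A_k\in\F_2^{m\times m}$. Let $x_0$ be the first basis vector, and let $x_i=A_ix_{i-1}$. In each of $k-1$ rounds, all players simultaneously write $mS$ bits each on a blackboard. Suppose that $m$ is a multiple of $2k$ and that $m\ge24k^3S$, where $S\ge1$. Then $x_k$ cannot be recovered from the blackboard with probability $2/3$, even with public randomness.
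\end{lemma}

\begin{proof}
Fix the public randomness. Let $G_i$ consist of the first $i-1$ rounds of messages together with $A_1,\dots,A_{i-1}$. Put $\Delta_i=m-H(x_i\mid G_i)$, so that $\Delta_1=0$. A transcript imposes a separate constraint on each matrix. The matrices are therefore independent given $G_i$.

For $i<k$, let $Y$ consist of $G_i$ and the round-$i$ messages of players $i+1,\dots,k$. Given $Y$, the matrices are still independent, and $A_i$ has the same law as it has given $G_i$. Hence $H(x_i\mid Y)=m-\Delta_i$. Given all matrices other than $A_{i+1}$, the variable $Y$ is determined by the messages of player $i+1$. Hence $H(A_{i+1}\mid Y)\ge m^2-kmS$.

The variables $G_{i+1}$ and $(Y,A_i)$ determine each other. By conditional independence,
\[
H(x_{i+1}\mid G_{i+1})=H(A_{i+1}x_i\mid Y,x_i).
\]
Apply Lemma~\ref{l:entropy} with $t=m/(2k)$ for each value of $Y$. Its bound is affine in $(\Delta,D)$, so averaging over $Y$ gives
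\[
\Delta_{i+1}\le\frac{\Delta_i+1}{1-1/(2k)}+2k^2S .
\]
Since $(1-1/(2k))^{-k}\le2$, we get $\Delta_k\le2k+4k^3S\le m/4$. So $x_k$ has entropy at least $3m/4$ given the blackboard. By Fano's inequality, recovery with probability $2/3$ would bound this entropy by $1+m/3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:accuracy}]
Let $s=hp$ and $k=\lfloor c\log(1/\eps)/\log s\rfloor$. We may assume $k\ge1$. Also $k\le s$, because $p\ge\log(1/\eps)$. Suppose that the Transformer has at most $k-1$ layers. We derive a protocol contradicting Lemma~\ref{l:rounds}, with $S=O(k^2s)$ and $m=24k^3S=s^{O(1)}$.

\emph{The graphs.} For large $C$ we have $n>(k+1)m$. Choose disjoint vertex sets $V_0,\dots,V_k$ of size $m$, and a further vertex $z$. Let $u$ be the first vertex of $V_0$. Let $\gK$ be the Laplacian of the unweighted graph that joins $V_{i-1}$ to $V_i$ according to the zero-one matrix $A_i$. Then $\|\gK\|\le4m$.

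Let $\tau$ be the largest power of two not exceeding $(64km)^{-2}$. Since $1/\tau=s^{O(1)}$, a small enough $c$ ensures that $\eps\le(\tau/64)^k$. For $t=0,\dots,2k-1$, define
\[
\gL(t)=\tfrac12\big(\hat I+\tau t\,\gK\big),\qquad\psi=b_{uz}.
\]
Each $\gL(t)$ is the Laplacian of a weighted complete graph with $\kappa=2$, and its conductances are representable at precision $p$.

\emph{Potentials determine the matrix product.} Fix $v\in V_k$, and let $\phi(t)=\gL(t)^\dagger\psi$. The vertex $z$ is isolated in $\gK$, so the Neumann series gives
\[
F(t):=\frac{\phi_v(t)-\phi_z(t)}2-1=\sum_{j\ge0}(-\tau t)^j[\gK^j]_{vu}.
\]
The coefficient of $t^k$ is $\tau^k\nu_v$, where $\nu_v$ is the number of paths of length $k$ from $u$ to $v$ in the layered graph. The parity of $\nu_v$ is the entry of $x_k$ indexed by $v$.

At each of our $2k$ values of $t$, the terms of degree at least $2k$ contribute at most $2(8\tau km)^{2k}$. An $\eps$-solution determines $F(t)$ within $2\eps$, because all effective resistances are at most $4$.

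Interpolate these approximate values by a polynomial of degree less than $2k$. The coefficients of the $i$-th Lagrange polynomial on $\{0,\dots,2k-1\}$ have absolute sum at most
\[
\frac{\prod_{j\ne i}(1+j)}{i!\,(2k-1-i)!}=\binom{2k}{i+1}.
\]
These bounds add up to at most $4^k$. So the coefficient of $t^k$ is recovered with error at most
\[
4^k\big(2\eps+2(8\tau km)^{2k}\big)\le\tau^k/4 .
\]
This determines every integer $\nu_v$, and hence $x_k$.

\emph{The protocol.} The players simulate the Transformer on all $2k$ graphs in parallel, with $O(\log(2k))$ independent executions for each graph. All token states are kept public, as they are at the start. Player $i$ knows the conductances between $V_{i-1}$ and $V_i$, and all other conductances are public.

To simulate a layer, player $i$ writes, for each of the $2m$ vertices in $V_{i-1}\cup V_i$ and each execution, the aggregate of the messages along its own edges. This takes $mS$ bits with $S=O(k^2s)$. Since $\oplus$ is commutative and associative, everyone can then compute the full aggregates, the head outputs and the next states.

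With probability at least $2/3$, more than half of the executions succeed on each of the $2k$ graphs. Taking medians then gives every $F(t)$ within $2\eps$. So the blackboard determines $x_k$ after $k-1$ rounds, contradicting Lemma~\ref{l:rounds}.
\end{proof}

\end{document}
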